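# Can a Spectrum Reveal Training? Complex Spikes, Bulk Likelihoods, and Detection Without Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well the singular values of a wide hidden layer can distinguish the trained layer from a random initialization. We work with the ensemble that Lauditi, Pehlevan and Bordelon use to describe μP training: a Gaussian matrix plus finitely many spikes that depend causally on that matrix. For every such ensemble with self-averaging spectral moments, we find the limiting error of the optimal test. The answer depends on finitely many *effective spikes*, which can be complex. When they all lie inside the unit disc, the trained and untrained spectra are contiguous, and their likelihood ratio is obtained by evaluating the outlier determinant on the bulk. Otherwise training can be detected with vanishing error. For a hidden layer of a deep linear network, the same limits hold for tests that see every entry of the matrix. We also determine, in total variation, the law of the bulk that remains after outliers escape. Finally, we show that two steps of gradient descent can make training detectable with vanishing error while no outlier exists, by creating an eigenvalue embedded in the bulk.

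## 1 Introduction

The singular values of a weight matrix are often read as a record of learning. The Marchenko–Pastur bulk is attributed to the initialization, and the outliers to learned features. Lauditi, Pehlevan and Bordelon [1] made this picture quantitative for wide feature-learning networks. They observed that the spikes produced by gradient descent are statistically coupled to the initial matrix. Using a two-level dynamical mean-field theory (DMFT), they located the outliers at the zeros of a determinant $\det \mathbf A(z)$. They call the first step at which an outlier appears the *BBP time*.

This describes the spectrum at leading order. It leaves open what the full list of singular values knows about training. For spikes independent of the noise, the BBP transition [2] is also the threshold for reliable spectral detection [3–5]. A coupled spike is computed from the very matrix it perturbs, and could in principle leave traces in the level spacings, at the hard edge, or at a single point of the bulk.

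**Is the BBP time the detection time?** We show that it need not be, and we identify the only way in which it can fail. The determinant of [1] is, up to a simple factor, a polynomial in a variable that maps the complement of the bulk to the unit disc. Zeros inside the disc are outliers. Zeros outside the closed disc fix the likelihood ratio between trained and untrained spectra. A non-real zero on the circle is an eigenvalue embedded in the bulk, and gradient descent can create one.

Our main contributions are:

- We find the limiting total variation distance between trained and untrained spectra for all causal finite-rank updates with self-averaging moments, together with the likelihood ratio (Result 1).
- After outliers escape, we show that, outside explicit exceptional cases, the remaining eigenvalues form a tilted Laguerre ensemble. It is asymptotically independent of the outliers and of everything that training observed (Result 2).
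- For deep networks, the detection signals of different layers add. For a hidden layer of a linear network, no test of the whole matrix beats the spectral test (Section 3).
- We solve two steps of training in a deep linear network and exhibit reliable detection strictly before the BBP time (Result 3).

### 1.1 Related Works

**Testing in Spiked Models.** The closest results are those of Onatski, Moreira and Hallin [3, 4] and Johnstone and Onatski [5]. They find the limiting likelihood ratio of the eigenvalues for subcritical covariance spikes of fixed rank, and for rank-one mean spikes. Contiguity is also studied in [6, 7], and tests based on linear spectral statistics in [8]. These works draw the signal independently of the noise, so the likelihood ratio is a spherical integral and the spikes are real. We know of no earlier likelihood theory for spikes computed adaptively from the noise. Result 1 recovers the variance formula of [4], and extends it to complex spikes.

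**Weight Spectra During Training.** Outlier formation under gradient dynamics is analyzed in [1, 9, 10]. Thamm, Staats and Rosenow [11] found empirically that local spectral statistics of trained weights still agree with random matrix predictions. Contiguity gives a rigorous counterpart of this observation in the finite-rank regime.

**Tools.** We use Gaussian conditioning on adaptive queries [12], and the Gaussian tilting that Guionnet and Maïda [13] applied to spherical integrals. Our polynomial is a Jost function in the sense of Jacobi matrices [14]. The tilt we need is of Bernstein–Szegő type, as in constrained moment problems [15]. The factorization in Lemma B.1 adapts an idea of Rantzer [16].

## 2 Results

### 2.1 Causal Updates and Their Effective Spikes

Let $X\in\mathbb R^{m\times n}$ have independent $\mathcal N(0,1/m)$ entries, and let $n\to\infty$ with $c=n/m\le1$ fixed. In the notation of [1], $X=W(0)/\sqrt{N_1}$, $\sigma=1$ and $c=1/\alpha$. The case $c>1$ follows by transposing and rescaling.

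A **causal rule** chooses $S$ vectors $a_t\in\mathbb R^n$ and $S$ vectors $b_t\in\mathbb R^m$, in any order, and observes $Xa_t$ and $X^\top b_t$. Each choice is a measurable function of the earlier observations and of side information independent of $X$. We call all this information the *transcript*. The trained matrix is
$$Y=X+\sum_{t,t'\le S}\Theta_{tt'}\,b_ta_{t'}^\top ,$$
where $\Theta$ is a function of the transcript and $S$ is fixed. The causal ensembles of [1] have $\Theta=I$, $a_t=\phi(t)/\sqrt{N_0}$ and $b_t=g(t)/\sqrt{N_1}$.

Let $\mu$ be the Marchenko–Pastur law. Its support $\mathcal I$, the bulk, is parametrized by $\lambda=1+c+2\sqrt c\cos\theta$. Let $T_j(\lambda)=\cos j\theta$ be the associated Chebyshev polynomials. Our only assumption is that the spectral moments self-average:

**(SA)** For each $j\ge1$, $\;2\,[\operatorname{tr}T_j(Y^\top Y)-\operatorname{tr}T_j(X^\top X)]$ converges in probability to a constant $p_j$.

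Write $z(r)=1+c+\sqrt c\,(r+1/r)$.

> **Lemma 1: Effective Spikes**
>
> (i) Under (SA) there are $r_1,\dots,r_{2S}\in\mathbb C$, closed under conjugation, with $p_j=\sum_k r_k^j$. We put $F(w)=\prod_k(1-r_kw)$.
>
> (ii) Each $r_k$ with $|r_k|>1$ is real and produces an eigenvalue of $Y^\top Y$ converging to $z(r_k)$. All other eigenvalues are within $o_P(1)$ of $\mathcal I$.
>
> (iii) Suppose the DMFT of [1, Lemma 1] holds, with $C^\phi$ and $C^g$ positive definite. Then (SA) holds, and the $r_k$ are the eigenvalues of $c^{-1/2}\,\mathbf P\mathbf Q$, where
> $$\mathbf P=\begin{pmatrix}cR^\phi+C^\phi&C^\phi\\ R^{\phi\top}&R^{\phi\top}\end{pmatrix},\qquad \mathbf Q=\begin{pmatrix}R^g+C^g&cC^g\\ R^{g\top}&cR^{g\top}\end{pmatrix}.$$
> The determinant of [1] is $\det\mathbf A(z(w))=(\sqrt c/w)^{2S}F(w)$ for $0<|w|<1$.

Parts (ii) and (iii) restate the outlier prediction of [1] in the form we need. For independent spikes the responses $R^\phi,R^g$ vanish and every $r_k$ is nonnegative. Coupling allows negative and non-real values.

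### 2.2 The Optimal Test

Let $\mathbb P$ and $\mathbb P_0$ be the laws of the eigenvalues of $Y^\top Y$ and $X^\top X$. The smallest possible sum of the two error probabilities of a test is $1-\mathrm{TV}(\mathbb P,\mathbb P_0)$. Let $\Phi$ be the standard normal distribution function, and put $\ell_n(h)=\sum_i h(\lambda_i)-n\int h\,d\mu$. A function $h$ that is analytic near $\mathcal I$ is always cut off smoothly away from $\mathcal I$.

> **Result 1: Detectability of Coupled Spikes**
>
> For every causal rule satisfying (SA),
> $$\mathrm{TV}(\mathbb P,\mathbb P_0)\longrightarrow 2\Phi\big(\sqrt V/2\big)-1,\qquad V=\sum_{j\ge1}\frac{p_j^2}{2j}\in[0,\infty].$$
> The value $V$ is finite if and only if all $|r_k|<1$. In that case $V=-\frac12\sum_{k,l}\log(1-r_kr_l)$, and $\mathbb P$ and $\mathbb P_0$ are mutually contiguous. Moreover $\|\mathbb P-L_n\mathbb P_0\|_{\rm TV}\to0$, where
> $$L_n=[F(1)F(-1)]^{1/4}\,e^{\ell_n(h)-V/2},\qquad h(\lambda)=-\log|F(e^{i\theta})|.$$

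So the likelihood ratio is asymptotically proportional to $\prod_i|\det\mathbf A(\lambda_i+i0)|^{-1}$. One linear statistic is an optimal test, and spacings and extreme eigenvalues add nothing to it. By contiguity, every spectral property that holds with high probability at initialization still holds after training.

**Three Routes to Detection.** Reliable detection requires $\max_k|r_k|\ge1$. This happens in one of three ways.

1. Some $|r_k|>1$. There is an outlier.
2. Some $r_k=\pm1$. The system is exactly at a BBP transition.
3. Some non-real $r_k$ has modulus one. Then $Y$ has an approximate singular pair inside the spans of the $a_t$ and $b_t$. Its squared singular value $z(r_k)$ lies in the interior of the bulk (Appendix C).

The third route does not exist for independent spikes.

### 2.3 The Bulk After Outliers Escape

Let $\kappa$ be the number of $r_k$ with $|r_k|>1$. Remove the $\kappa$ extreme eigenvalues that correspond to them. Let $\mathbb P_0^{\kappa}$ be the Laguerre law of the squared singular values of an $(m-\kappa)\times(n-\kappa)$ matrix with independent $\mathcal N(0,1/m)$ entries.

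> **Result 2: Law of the Trained Bulk**
>
> Assume (SA), that $r_kr_l\ne1$ for all $k,l$, and that no $r_k$ equals $-1/\sqrt c$ (an outlier at zero). Define
> $$d\widetilde{\mathbb P}\propto e^{\sum_ih(\lambda_i)}\,d\mathbb P_0^\kappa,\qquad h(\lambda)=-\log|F(e^{i\theta})|+\sum_{|r_k|>1}\log|\lambda-z(r_k)|.$$
> Conditionally on the transcript and the outliers, the law of the remaining eigenvalues is within $o_P(1)$ of $\widetilde{\mathbb P}$ in total variation. Furthermore $\mathrm{TV}(\widetilde{\mathbb P},\mathbb P^\kappa_0)\to2\Phi(\sqrt{V'}/2)-1<1$, where
> $$V'=\sum_{j\ge1}\frac1{2j}\Big(\sum_{|r_k|<1}r_k^{\,j}-\sum_{|r_k|>1}r_k^{-j}\Big)^2 .$$

Deleting the outliers therefore destroys reliable detection. What remains is still distinguishable from noise with nontrivial power whenever $V'>0$.

**Idea of the Proof.** A causal rule changes only a finite corner of a Gaussian matrix. By Bayes' rule, the likelihood ratio is the density of that corner given the spectrum. We evaluate this density at an atypical point by tilting the singular vectors and applying a local limit theorem. The normalizing constant of the correct tilt is $1/|F|$. Gradient descent can produce degenerate corners, so the argument must be uniform near them.

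## 3 Wide Feature Learning Networks

Consider the μP networks of [1] with Gaussian initialization, trained for $T$ steps with batch size $B$. Training touches a hidden matrix $W^\ell(0)$ only through $BT$ forward and $BT$ backward products. It is therefore a causal rule, with the data and the other layers as side information. The same holds for the proportionally wide linear networks of [1], with $S=CT$ for $C$ outputs.

The trace differences in (SA) are polynomials in inner products of spike vectors, multiplied by words in $X$ and $X^\top$. These inner products are scalars of a tensor program. By the Master Theorem [17, 18], they converge almost surely to constants when the activation, its derivative and the loss derivative are pseudo-Lipschitz. So (SA) holds, for example, for tanh and linear networks with square loss.

**Signals Add Across Layers.** Suppose the spectra of all hidden layers are observed together. Then the total variation limit of Result 1 holds with $V=\sum_\ell V_\ell$.

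Indeed, the conditioning in Appendix A applies to all layers at once, so the spectra are independent given the joint transcript. If every $V_\ell$ is finite, Result 2 shows that each conditional law is close to a deterministic one. The limiting Gaussian log-likelihood ratios then add. If some $V_\ell$ is infinite, that layer alone suffices for detection.

**Linear Networks Hide Nothing Outside the Spectrum.** For orthogonal $O,O'$, the map
$$(W^{\ell-1},W^\ell,W^{\ell+1})\mapsto(OW^{\ell-1},\,O'W^\ell O^\top,\,W^{\ell+1}O'^\top)$$
preserves the initialization and commutes with (S)GD in a linear network. So $W^\ell(T)$, like $W^\ell(0)$, has independent Haar singular vectors given its spectrum. The distance between the laws of the *entire matrices* therefore equals $\mathrm{TV}(\mathbb P,\mathbb P_0)$. When all $|r_k|<1$, no test on that layer can reliably tell that it was trained, although its update can have operator norm of order one.

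## 4 Detection Before the BBP Time

Take the linear network of [1] with two hidden layers and scalar input $x=1$:
$$f=\frac{1}{\gamma N^{3/2}}\,(\mathbf w^2)^\top W^1\mathbf w^0 .$$
All weights start as independent standard Gaussians. Train them on the loss $\frac12(y-f)^2$ with step size $\eta\gamma^2N$, using the label $y_0$ and then the label $y_1$. Put $\epsilon_0=\eta\gamma y_0$ and $\epsilon_1=\eta\gamma(y_1-3\eta y_0)$.

> **Result 3: Gradient Descent Creates an Embedded Eigenvalue**
>
> After one step, $W^1$ has the single effective spike $\epsilon_0^2$. After two steps, its effective spikes are the squares of the three roots $x$ of
> $$\big(x^2-(\epsilon_0+\epsilon_1)x+1\big)\big(x-\epsilon_0^2\epsilon_1\big)=(1+\epsilon_0\epsilon_1)^2x ,$$
> together with zeros. Suppose $\epsilon_0\epsilon_1=-1$ and $\sqrt2-1<\epsilon_0<1$. Then neither step produces an outlier, yet $\mathrm{TV}(\mathbb P,\mathbb P_0)\to1$ after the second. The embedded eigenvalue is $(\epsilon_0-1/\epsilon_0)^2\in(0,4)$.

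For example, take ordinary gradient descent with $y_0=y_1=1$, $\eta=1$ and $\gamma=1/\sqrt2$. After one step the total variation distance tends to about $0.15$. After two steps the effective spikes are $\frac12$ and $\frac14(-3\pm i\sqrt7)$, and the distance tends to $1$. This step size exceeds the initial stability threshold $2/3$. With unequal labels, the effect occurs at any $\eta$.

Exact embedding requires tuning, but its effect extends to nearby parameters. A non-real spike cannot leave the closed disc, by Lemma 1, and $V$ is lower semicontinuous in the spikes. So for every $\delta>0$ there is an open set of parameters with no outlier and with limiting distance above $1-\delta$.

## 5 Discussion

The determinant of [1] was introduced to locate outliers. Under the assumptions of Result 2, it also determines the joint law of all the other eigenvalues. In the subcritical regime, any amount of causal coupling is spectrally equivalent to a finite list of complex spikes. The BBP time is the time of reliable spectral detection unless one of these spikes reaches the unit circle first.

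**Limitations.** We assume Gaussian initialization with known variance and a fixed number of spikes, and we prove no convergence rate. The optimal test depends on the effective spikes. In nonlinear networks, tests that inspect individual entries may beat spectral tests. Result 1 covers all configurations of spikes, but Result 2 excludes reciprocal pairs and outliers at zero.

## Appendix A: Reduction to a Finite Corner

We use three standard facts about $\mathbb P_0$.

- **(F1)** The empirical spectral law tends to $\mu$, and the extreme eigenvalues tend to the ends of $\mathcal I$ [19].
- **(F2)** Let $h=\sum_jh_jT_j$ be real on $\mathcal I$ and analytic near it. Then $\ell_n(h)$ converges in law to a Gaussian with mean $\frac12\sum_{j\ge1}h_{2j}$ and variance $\frac12\sum_j jh_j^2$. The supremum of $|\ell_n(h)|$, over functions analytic and bounded by one on a fixed complex neighborhood of $\mathcal I$, is tight. These follow from [20, Theorem 1.1 and Lemma 1.1] and Cauchy's formula.
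- **(F3)** For compactly supported $h\in C^1$, the statistic $\ell_n(h)$ is sub-Gaussian about its mean, with variance proxy at most $4\sup_\lambda\lambda h'(\lambda)^2$. This is Gaussian concentration.

They also hold for $\mathbb P_0^\kappa$, with only the mean in (F2) shifted. Together, (F2) and (F3) show that $e^{\ell_n(h)}$ is uniformly integrable, uniformly over bounded analytic families with a fixed cutoff.

### A.1 Normal Form

Orthonormalize the queries, replacing any redundant query by a new direction. A query reveals one row or column of the part of $X$ not yet seen. By induction, the compression of $X$ to the complements of the two query spaces remains Gaussian given the transcript. In bases chosen from the transcript, polar decomposition gives
$$Y=\begin{pmatrix}A&\begin{pmatrix}B_1&0\end{pmatrix}\\[2pt] \begin{pmatrix}B_2\\0\end{pmatrix}&G\end{pmatrix}.\tag{A.1}$$
Here $A,B_1,B_2$ are $S\times S$, and $B_1,B_2$ are positive semidefinite. The block $G$ has independent $\mathcal N(0,1/m)$ entries and is independent of the transcript. The matrix $X$ has the same form with a different $A$.

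We call $d=(A,B_1,B_2)$ the *corner*, and write $\mathbb P_d$ for the spectral law of (A.1) with $d$ fixed.

### A.2 The Determinant

For $w\neq0$ put $\zeta=w/\sqrt c$ and $s^2=z(w)=(1+c\zeta)(1+1/\zeta)$. Define $g_1=(1+\zeta)/s$ and $g_2=(1+c\zeta)/s$. Then $g_1g_2=\zeta$ and $s=1/g_1+g_2=1/g_2+cg_1$. Set
$$\hat A=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix},\quad B=\operatorname{diag}(B_1,B_2),\quad g=\operatorname{diag}(g_1I,g_2I),\quad K=s-\hat A-BgB .$$
These identities give, for every such $w$,
$$\det K=\zeta^{-S}F_d(w),\qquad F_d(w)=\det\begin{pmatrix}I+\zeta(c-B_1^2)&-A\\-\zeta A^\top&I+\zeta(1-B_2^2)\end{pmatrix}.\tag{A.2}$$
The polynomial $F_d$ is real, has degree at most $2S$, and satisfies $F_d(0)=1$.

For $|w|<1$, the numbers $g_1$ and $g_2$ are the limits of the normalized traces of $s(s^2-G^\top G)^{-1}$ and $s(s^2-GG^\top)^{-1}$. The singular vectors of $G$ are independent and Haar distributed. Hence the resolvent of $\left(\begin{smallmatrix}0&G\\G^\top&0\end{smallmatrix}\right)$, restricted to the first $S$ right and first $S$ left coordinates, converges to $g$. A Schur complement then gives, for bounded $d$,
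$$\frac{\det(z-Y^\top Y)}{\det(z-G^\top G)}-\zeta^{-S}F_d(w)\to0\tag{A.3}$$
in probability, locally uniformly for $z\notin\mathcal I$. When $c<1$, the point $z=0$ is covered by the maximum principle.

### A.3 Proof of Lemma 1(i) and (ii)

Let $p_j(d)$ be the $j$th power sum of the reciprocal roots of $F_d$. For small $w$,
$$\log(z(w)-\lambda)=-\log\zeta-2\sum_{j\ge1} w^jT_j(\lambda)/j .$$
So (A.3) and Cauchy's formula give
$$2\,[\operatorname{tr}T_j(Y^\top Y)-\operatorname{tr}T_j(G^\top G)]=p_j(d)+o_P(1).\tag{A.4}$$
This also holds for random tight corners, since they are independent of $G$.

First border $G$ with fresh Gaussian rows and columns. The resulting corner tends to $(0,\sqrt cI,I)$, for which $F_d=1$. Hence $\operatorname{tr}T_j(G^\top G)$ and $\operatorname{tr}T_j(X^\top X)$ have the same Gaussian limit under the same centering.

Now apply (A.4) to $X$, whose corner $d^0$ is independent of $G$. Comparing characteristic functions shows that $p_j(d^0)\to0$ in probability. The quantity in (SA) therefore equals $p_j(d_n)+o_P(1)$, where $d_n$ is the corner of $Y$, provided $d_n$ is tight.

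Tightness follows from (SA) with $j=1$, because
$$\|Y\|_F^2-\|X\|_F^2\ge\|Y-X\|_F^2-2\sqrt S\,\|X\|\,\|Y-X\|_F .$$
By Newton's identities, $F_{d_n}$ converges in probability to a deterministic polynomial $F$. This proves (i). Part (ii) follows from (A.3), (F1) and Hurwitz's theorem. ∎

### A.4 Proof of Lemma 1(iii)

Collect the queries as the columns of $a$ and $b$. The DMFT states that $Xa=U_1+c\,bR^{\phi\top}$ and $X^\top b=U_2+aR^{g\top}$, with the following limits in probability:
$$a^\top a,\;U_1^\top U_1\to C^\phi,\qquad b^\top b\to C^g,\qquad U_2^\top U_2\to cC^g,$$
$$b^\top U_1\to R^gC^\phi,\qquad a^\top U_2\to cR^\phi C^g .$$
The last two are Stein's lemma. These limits are all that we use.

Put $\mathcal C=\operatorname{diag}(C^g,C^\phi)$, $R=\left(\begin{smallmatrix}0&R^g\\cR^\phi&0\end{smallmatrix}\right)$, $J=\left(\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right)$ and $\rho=\mathcal C^{-1/2}R\,\mathcal C^{1/2}$. After symmetric orthonormalization of the queries, the corner converges to
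$$\hat A=\rho+\rho^\top+\mathcal C^{1/2}J\mathcal C^{1/2},\qquad B^2=\operatorname{diag}(cI,I)-\rho^\top\rho .$$
So (SA) holds. With $t^2=\zeta$, (A.2) becomes
$$F=\det\big[(I-t\rho^\top)(I-t\rho)-t\,\mathcal C^{1/2}J\mathcal C^{1/2}\big]=\det\begin{pmatrix}I-tR&-t\,\mathcal C\\-J&I-tR^\top\end{pmatrix}.$$
Add the second block column, times $J$, to the first. This gives $F=\det(I-t\mathcal N)$, with $\mathcal N=\left(\begin{smallmatrix}R+\mathcal CJ&\mathcal C\\R^\top J&R^\top\end{smallmatrix}\right)$.

In $S\times S$ blocks, $\mathcal N$ only connects the indices $\{1,4\}$ with $\{2,3\}$. The two connecting blocks are $\operatorname{diag}(I,cI)\,\mathbf P$ and $\mathbf Q\operatorname{diag}(I,I/c)$. Hence $F=\det(I-\zeta\mathbf{PQ})$.

Finally, the matrix of [1] is $\mathbf A=\left(\begin{smallmatrix}\mathcal G^{-1}I&-\mathbf P\\-\mathbf Q&(1-c\mathcal G)I\end{smallmatrix}\right)$ with $\mathcal G=\zeta/(1+c\zeta)$. Its determinant is $\det(\zeta^{-1}I-\mathbf{PQ})=\zeta^{-2S}F$. ∎

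## Appendix B: The Law of the Bulk

We prove the first assertion of Result 2. The corners are tight and $F_{d_n}\to F$. By compactness, it suffices to treat deterministic corners $d_n\to d$ with $F_d=F$. We must show that $\mathbb P_{d_n}$ is close in total variation to the product of $\widetilde{\mathbb P}$ and its own outlier marginal.

For fixed $n$, both measures are weakly continuous in $d_n$, since the outliers are selected by rank. Total variation is lower semicontinuous under weak convergence. We may therefore move $d_n$ slightly into any set of full Lebesgue measure. In particular, we assume that $B$ is invertible at $d_n$. It need not be invertible at the limit $d$.

### B.1 Coordinates of Singular Vectors

In the bases of (A.1), let $u=(x,x')$ and $v=(y,y')$ be the first $2S$ coordinates of a left and a right singular vector, with singular value $s$. Put $\xi=(x,y)$, $\xi'=(y',x')$, $L_1=(A\;\,B_1)$ and $L_2=(A^\top\,B_2)$. These coordinates lie in
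$$E_s=\{(s-\hat A)\xi=B\xi'\}=\{sx=L_1v,\;\,sy=L_2u\}.$$
Left null vectors lie in $E_*=\{L_2u=0,\;v=0\}$.

At the limit $d$, the hypotheses of Result 2 give two rank conditions.

**(a)** *The matrix $(s-\hat A\;\;{-B})$ has full row rank for real $s\ne0$, and also for $s=0$ if $c=1$.* Otherwise $\hat A\xi=s\xi$ and $B\xi=0$ for some $\xi\ne0$. Then $K\xi=0$ for both solutions $w,1/w$ of $z(w)=s^2$. By (A.2), $F(w)=F(1/w)=0$, which gives $r_kr_l=1$. (When $c=1$, $g_1=g_2=\pm i$ at $s=0$.)

**(b)** *The matrix $L_2$ has full row rank.* Otherwise $Ay=B_2y=0$ for some $y\ne0$. The matrix in (A.2) is then singular at $\zeta=-1$, which gives $r_k=-1/\sqrt c$.

Let $\Pi=(I\;\,0)$, and let $\mathcal E_d$ be the space of pairs $(M_1,M_2)$ of symmetric $2S\times2S$ matrices satisfying
$$\Pi M_1L_2^\top=L_1M_2\Pi^\top.\tag{B.1}$$
It contains $(I,I)$. It also contains $W=(uu^\top,vv^\top)$ for every $(u,v)$ in $E_s$ or $E_*$.

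**Lemma B.1.** *The space $\mathcal E_d$ has dimension $3S^2+2S$. It is spanned by the $W$ arising from $E_*$ and from $E_s$, with $s$ ranging over any open interval of positive numbers.*

*Proof.* The pairs form a space of dimension $4S^2+2S$, so we must show that the $S^2$ equations (B.1) are independent. A dependence is a matrix $\Omega$ for which $\Pi^\top\Omega L_2$ and $L_1^\top\Omega\Pi$ are antisymmetric. Then $\hat\Omega=\left(\begin{smallmatrix}0&\Omega\\-\Omega^\top&0\end{smallmatrix}\right)$ commutes with $\hat A$ and satisfies $B\hat\Omega=0$. Its range is thus spanned by eigenvectors of $\hat A$ annihilated by $B$. By (a), their eigenvalues are zero. So $A\Omega^\top=B_2\Omega^\top=0$, and (b) gives $\Omega=0$.

Since $(I,I)\in\mathcal E_d$, positive definite pairs span $\mathcal E_d$. Write such a pair as $M_i=N_iN_i^\top$, with $N_1$ of size $2S\times3S$ and $N_2$ square. We seek a $3S\times2S$ matrix $H$ with
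$$\Pi N_1H=L_1N_2,\qquad \Pi N_2H^\top=L_2N_1 .$$
In suitable bases these equations prescribe $S$ rows and $S$ columns of $H$. They agree on the overlap, by (B.1). The prescribed columns are independent, by (b). So the free $2S\times S$ block can be chosen to make $H$ injective.

If $(\tilde u,\tilde v)$ is a singular pair of $H$ with value $s>0$, then $(N_1\tilde u,N_2\tilde v)\in E_s$. If $H^\top\tilde u=0$, then $(N_1\tilde u,0)\in E_*$. Summing the corresponding $W$ over a full singular value decomposition gives $(M_1,M_2)$.

Finally, by (a) the projector onto $E_s$ is analytic in $s>0$. A quadratic form that vanishes on $E_s$ for an interval of $s$ therefore vanishes on $E_s$ for all $s>0$. ∎

The dimension is the same for corners near $d$, so $\mathcal E_{d_n}\to\mathcal E_d$.

### B.2 The Tilt

For real $s$ with $s^2\in\mathcal I$, evaluate $g$ at $s+i0$. Then $|w|=1$, and
$$|g_2|^2=c|g_1|^2=1,\qquad 2\operatorname{Re}g_2=s+\tfrac{1-c}s,\qquad 2c\operatorname{Re}g_1=s-\tfrac{1-c}s .$$
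Also $\operatorname{Im}g_2=c\operatorname{Im}g_1=-\pi c\,\varrho(s)$, where $\varrho$ is the even density whose image under $s\mapsto s^2$ is $\mu$.

Let $D=\operatorname{diag}(cI,I)$. On $E_s$ we have $x^\top B_1y'-y^\top B_2x'=s(|x|^2-|y|^2)$. Expanding, we obtain on $E_s$
$$(\xi'-gB\xi)^*D(\xi'-gB\xi)=\mathcal Q(u,v):=\mathcal Q_1(u)+\mathcal Q_2(v),\tag{B.2}$$
where
$$\mathcal Q_1=|x'|^2+|B_1x|^2+(1-c)|x|^2-(L_2u)^\top B_2x',$$
$$\mathcal Q_2=c|y'|^2+|B_2y|^2-(1-c)|y|^2-(L_1v)^\top B_1y' .$$
The form $\mathcal Q$ is a linear function of $W$ and **does not depend on $s$**.

It is positive definite on $E_s$. Indeed, $\xi'=gB\xi$ would imply $K\xi=0$, while $F$ has no zero on the unit circle. If $c<1$, it is also positive definite on $E_*$. If $c=1$, there are no null vectors, and we omit all terms involving $E_*$ below.

Let $\Sigma(s)$ be the covariance of the Gaussian law on $E_s$ with density proportional to $e^{-\mathcal Q/2}$. Let $\overline W(s^2)$ be the mean of $W$ under this law, and define $\overline W_*$ likewise on $E_*$.

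The matrix $\Sigma(s)$ is a block of the inverse of $\mathcal Q$ bordered by the constraints defining $E_s$. By (a), this bordered matrix is invertible on the bulk. So $\Sigma(s)$ is analytic and bounded on a fixed complex neighborhood of the bulk, uniformly under small changes of $d$ and $\mathcal Q$. The map $v\mapsto-v$ sends $E_s$ to $E_{-s}$ and preserves $W$. All moments of $W$ are therefore analytic functions of $\lambda=s^2$ near $\mathcal I$.

**Lemma B.2.** *(i) For corners near $d$ with $B$ invertible, $\int_{E_s}e^{-\mathcal Q/2}\,d\xi$ equals $|F_{d}(e^{i\theta})|^{-1}$ times a factor independent of $s$, where $F_d$ is the polynomial of that corner.*

*(ii) Under $\mathbb P_{d_n}$, the sum of $W$ over the outliers converges in probability to a constant $W_{\rm out}$. At the limit $d$,*
$$c\int\overline W\,d\mu+(1-c)\overline W_*+W_{\rm out}=(I,I).$$

*Proof.* For invertible $B$ we have $\xi'-gB\xi=B^{-1}K\xi$ on $E_s$. So $\mathcal Q$ has matrix $K^*B^{-1}DB^{-1}K$ in the coordinates $\xi$. This matrix is real, because $D\operatorname{Im}g$ is scalar. Its determinant is a constant times $|\det K|^2$, and (A.2) gives (i). Both squared determinants are polynomials in $s$, so the identity extends to a neighborhood of the bulk.

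Inverting the same matrix gives, in the coordinates $(\xi,\xi')$,
$$\Sigma(s)=ZD^{-1}Z^*,\qquad Z=\begin{pmatrix}K^{-1}B\\I+gBK^{-1}B\end{pmatrix}.$$
By continuity this also holds for singular $B$.

As in Appendix A.2, the resolvent of $\left(\begin{smallmatrix}0&Y\\Y^\top&0\end{smallmatrix}\right)$, restricted to the coordinates $(\xi,\xi')$, converges to
$$\mathcal R(s)=\begin{pmatrix}s-\hat A&-B\\-B&g^{-1}\end{pmatrix}^{-1}=\begin{pmatrix}0&0\\0&g\end{pmatrix}+\begin{pmatrix}I\\gB\end{pmatrix}K^{-1}\begin{pmatrix}I&Bg\end{pmatrix}.$$
Since $s\mathcal R\to I$ at infinity, Cauchy's theorem says that the residues of $\mathcal R$ and its jump across the bulk add up to $I$. We compute the $uu$ and $vv$ blocks of each contribution.

*Outliers.* Integrate the resolvent around the nonzero points $\pm\sqrt{z(r_k)}$ with $|r_k|>1$. At finite $n$ this gives the sum of $W$ over the outliers. That sum therefore converges to the corresponding residues, which define $W_{\rm out}$.

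*Bulk.* The function $\mathcal R$ is continuous up to the bulk. There,
$$-\pi^{-1}\operatorname{Im}\mathcal R=-\pi^{-1}Z(\operatorname{Im}g)Z^*=c\,\varrho(s)\Sigma(s).$$
This contributes $c\int\overline W\,d\mu$.

*The origin, for $c<1$.* Both $-g_1$ and $1/g_2$ equal $s/(1-c)+O(s^3)$. Schur complements give
$$(s\mathcal R_{uu})^{-1}=\operatorname{diag}\Big(I+\frac{B_1^2}{1-c},\frac I{1-c}\Big)-\frac{L_2^\top L_2}{s^2}+O(s^2),$$
$$s\mathcal R_{vv}^{-1}\to-(1-c)\operatorname{diag}(B_2^2,I)-L_1^\top L_1 .$$
On $\ker L_2$, the first diagonal matrix represents $\mathcal Q_1/(1-c)$. The second limit is invertible by (b). So the residue is $(1-c)\overline W_*$. ∎

### B.3 Bayes' Rule

Take a Gaussian matrix with singular values $s_i$. Let $x_i$ and $y_i$ be the first $S$ coordinates of its singular vectors, with $s_i=0$ and $y_i=0$ for $n<i\le m$. Its corner equals $d_n=(A,B_1,B_2)$ exactly when
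$$\mathsf M:=\sum_i\big(x_ix_i^\top,\;y_iy_i^\top,\;s_ix_iy_i^\top,\;s_i^2x_ix_i^\top,\;s_i^2y_iy_i^\top\big)$$
equals $\mathsf M_n:=(I,\,I,\,A,\,AA^\top+B_1^2,\,A^\top A+B_2^2)$. The law $\mathbb P_{d_n}$ is the spectral law conditioned on this event.

Given the spectrum, the $x_i$ and $y_i$ are distributed as independent standard Gaussian vectors conditioned on the first two components of $\mathsf M$. Their Gaussian weight is a function of $\mathsf M$.

Let $\omega$ be the collection of outlier triples $(s_j,x_j,y_j)$, and let $\mathsf M_\omega$ be its contribution to $\mathsf M$. Let $\nu_\lambda$ be the density of the image of Lebesgue measure under the sum of the remaining terms.

This density is continuous when $n$ is large and the $s_i$ are distinct. To see this, apply a nonzero linear functional to the $i$th term. The result is a quadratic form whose coefficients have degree at most two in $s_i$, so it cannot vanish at three distinct $s_i$. Under the Gaussian weight, the characteristic function therefore decays with exponent $\frac12\lfloor(n-\kappa)/3\rfloor$ and is integrable.

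The Laguerre density is proportional to $\prod_i\lambda_i^{(m-n-1)/2}e^{-m\lambda_i/2}\prod_{i<j}|\lambda_i-\lambda_j|$. So for almost every $d_n$ and $\omega$, the conditional law of the remaining eigenvalues is proportional to
$$\nu_\lambda(\mathsf M_n-\mathsf M_\omega)\prod_{i}\prod_{j\text{ outlier}}|\lambda_i-s_j^2|\;\,d\mathbb P_0^\kappa(\lambda),\tag{B.3}$$
restricted to configurations lying between the lower and upper outliers.

Since $B$ is invertible, $\xi'=B^{-1}(s-\hat A)\xi$. Hence $W_i$ is an injective linear function of the $i$th term of $\mathsf M$, with coefficients depending only on $d_n$. The variable $\mathsf M$ has $3S^2+2S$ components. By Lemma B.1, this linear map is an isomorphism onto $\mathcal E_{d_n}$. It sends $\mathsf M_n$ to $(I,I)$.

Up to a factor independent of $\lambda$, the first factor in (B.3) is thus the density of $\sum W_i$, over bulk and null indices, at the point
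$$\tau_n=(I,I)-\sum_{j\text{ outlier}}W_j .$$

### B.4 A Local Limit Theorem

Fix a small $\delta>0$. Let $\mathcal T_n$ be the set of configurations within $\delta$ of $\mathcal I$ for which $|\ell_n(\varphi)|\le n^{1/4}$ for every $\varphi$ analytic and bounded by one on the complex $2\delta$-neighborhood of $\mathcal I$.

This set has probability tending to one under $\mathbb P^\kappa_0$, by (F1) and (F2). The same holds for the remaining eigenvalues under $\mathbb P_{d_n}$. They stay near $\mathcal I$ by (A.3). By interlacing, their counting function is within a constant of that of a Gaussian matrix.

We may therefore fix a sequence $\omega$ along which the outliers converge, $\tau_n\to(I,I)-W_{\rm out}$, and the conditional probability of $\mathcal T_n$ tends to one. All three statements hold in probability.

**Matching the mean.** Regard a small $t\in\mathcal E_{d_n}$ as the quadratic form $\langle t,W\rangle$. Let $\Psi(d_n,t)\in\mathcal E_{d_n}$ be $c\int\overline W\,d\mu+(1-c)\overline W_*$, computed with $\mathcal Q+t$ in place of $\mathcal Q$.

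At $(d,0)$, the derivative of $\Psi$ in $t$ is $-\frac12\Gamma$, where $\Gamma$ is the covariance of $W$ averaged with the same weights. Lemma B.1 shows that $\Gamma$ is positive definite. For $c=1$ we use here that $E_*\subset E_0$, and that $E_s\to E_0$ by (a).

By Lemma B.2(ii), $\tau_n\to\Psi(d,0)$. The implicit function theorem gives $t_n\to0$ with $\Psi(d_n,t_n)=\tau_n$.

**Tilting.** Weight each bulk and null index by $e^{-m(\mathcal Q+t_n)/2}$. The total weight depends only on $\sum W_i$, so it is constant on the event $\sum W_i=\tau_n$. The normalizers of the null indices do not depend on $\lambda$. By Lemma B.2(i),
$$\nu_\lambda(\mathsf M_n-\mathsf M_\omega)\;\propto\;\pi_\lambda(0)\prod_i\frac{\det\big(I+t_n\Sigma(s_i)\big)^{-1/2}}{|F_{d_n}(e^{i\theta_i})|}.\tag{B.4}$$
Here $\pi_\lambda$ is the density of $\sqrt m\,(\sum W_i-\tau_n)$ under the tilted law, and the terms $W_i$ are independent under that law.

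**The factor $\pi_\lambda(0)$ is asymptotically constant.** Uniformly on $\mathcal T_n$, the normalized sum has mean $O(n^{-1/4})$ and covariance $\Gamma+o(1)$. Each $mW_i$ has bounded moments, so Lyapunov's central limit theorem applies.

For a unit vector $e\in\mathcal E_{d_n}$, the variable $\langle e,mW_i\rangle$ is a Gaussian quadratic form with bounded variance $v_i$. Its characteristic function at $\beta$ has modulus at most $(1+2v_i\beta^2)^{-1/4}$. Since $\Gamma$ is positive definite, a fixed fraction of the $v_i$ are bounded below, uniformly in $e$.

The characteristic function of the normalized sum is therefore bounded by $(1+\varepsilon\beta^2/m)^{-\varepsilon m}$ for some $\varepsilon>0$. For large $m$, this is dominated by a fixed integrable function. Fourier inversion gives
$$\pi_\lambda(0)\to\det(2\pi\Gamma)^{-1/2}\quad\text{uniformly on }\mathcal T_n .$$

**Conclusion.** By (B.3) and (B.4), the conditional law on $\mathcal T_n$ is proportional to $(1+o(1))\,e^{\ell_n(h_n)}\,d\mathbb P_0^\kappa$. The functions $h_n$ converge to the $h$ of Result 2, uniformly on a complex neighborhood of $\mathcal I$.

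By (F2), $\ell_n(h_n-h)\to0$ in probability. Uniform integrability then gives
$$1_{\mathcal T_n}e^{\ell_n(h_n)}-e^{\ell_n(h)}\to0\quad\text{in }L^1(\mathbb P_0^\kappa).$$
The mean of $e^{\ell_n(h)}$ is bounded below, and $\mathcal T_n$ has conditional probability tending to one. After normalization, the conditional law is within $o(1)$ of $\widetilde{\mathbb P}$. ∎

## Appendix C: Testing Errors

**Completion of Result 2.** For real $r$ we have $|1-re^{i\theta}|^2=|r|\,|\lambda-z(r)|/\sqrt c$. Up to an additive constant, this gives
$$h=\sum_{j\ge1}\frac1j\Big(\sum_{|r_k|<1}r_k^j-\sum_{|r_k|>1}r_k^{-j}\Big)T_j .$$
By (F2), $\ell_n(h)$ is asymptotically Gaussian with variance $V'$. By uniform integrability, $\log(d\widetilde{\mathbb P}/d\mathbb P_0^\kappa)$ converges under $\mathbb P_0^\kappa$ to $\mathcal N(-V'/2,V')$. Le Cam's first lemma gives mutual contiguity. The total variation distance tends to $\frac12\mathbb E|e^{\mathcal N(-V'/2,V')}-1|=2\Phi(\sqrt{V'}/2)-1$. ∎

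**Result 1 when all $|r_k|<1$.** The hypotheses of Result 2 hold automatically, with $\kappa=0$ and $V'=V$. Summing the series gives the logarithmic formula for $V$. The limiting mean of $\ell_n(h)$ is $\sum_jp_{2j}/(4j)=-\frac14\log[F(1)F(-1)]$, which gives the stated $L_n$.

**Result 1 when $r_*=\max_k|r_k|\ge1$.** The Cesàro means of $r_*^{-2j}p_j^2$ converge to the sum of the squared multiplicities of the spikes of modulus $r_*$. This sum is at least one. Summation by parts gives
$$V_M:=\sum_{j\le M}\frac{p_j^2}{2j}\to\infty\quad\text{as }M\to\infty .$$
Consider the statistic $\ell_n(\sum_{j\le M}p_jT_j/j)$. By (F2) and (SA), it is asymptotically Gaussian with variance $V_M$ under both laws, and the two means differ by $V_M$. So $\liminf\mathrm{TV}\ge2\Phi(\sqrt{V_M}/2)-1$. Now let $M\to\infty$. ∎

**Embedded eigenvalues.** Let a non-real $r_k$ have modulus one, and put $s^2=z(r_k)$. For any limiting corner, $K\xi=0$ for some $\xi\ne0$. The imaginary part of $\xi^*K\xi=0$ reads $\xi^*B(\operatorname{Im}g)B\xi=0$. Since $\operatorname{Im}g$ is definite in the interior of the bulk, $B\xi=0$. Hence $\hat A\xi=s\xi$. By (A.1), this is an approximate singular pair of $Y$ inside the query spaces.

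## Appendix D: Two Steps in a Deep Linear Network

Put $a=\mathbf w^0/\sqrt N$, $b=\mathbf w^2/\sqrt N$ and $Y=W^1/\sqrt N$, so that $f=b^\top Ya/\gamma$. With $\epsilon=\eta\gamma(y-f)$, one step is the simultaneous update
$$a\leftarrow a+\epsilon Y^\top b,\qquad b\leftarrow b+\epsilon Ya,\qquad Y\leftarrow Y+\epsilon\,ba^\top .$$
From here on, $a$ and $b$ denote the initial vectors. The right queries $(a,X^\top b)$ are asymptotically orthonormal, and so are the left queries $(b,Xa)$. Furthermore
$$b^\top Xa\to0,\qquad a^\top X^\top XX^\top b\to0,\qquad |XX^\top b|^2\to2,\qquad |X^\top Xa|^2\to2 .$$
So the initial output tends to zero, and the output after one step tends to $3\epsilon_0/\gamma$. The two values of $\epsilon$ therefore converge to $\epsilon_0$ and $\epsilon_1$.

After one step, the corner for the queries $a,b$ tends to $(\epsilon_0,1,1)$, and (A.2) gives $F=1-\epsilon_0^2w$.

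After two steps, the update is $\epsilon_0ba^\top+\epsilon_1(b+\epsilon_0Xa)(a+\epsilon_0X^\top b)^\top$ up to $o_P(1)$. The corner tends to
$$A=\begin{pmatrix}\epsilon_0+\epsilon_1&1+\epsilon_0\epsilon_1\\1+\epsilon_0\epsilon_1&\epsilon_0^2\epsilon_1\end{pmatrix},\qquad B_1=B_2=\begin{pmatrix}0&0\\0&1\end{pmatrix}.$$
Since $c=1$ and $A$ is symmetric, (A.2) factors as $F(t^2)=q(t)\,q(-t)$, where
$$q(t)=\big(1-(\epsilon_0+\epsilon_1)t+t^2\big)\big(1-\epsilon_0^2\epsilon_1t\big)-(1+\epsilon_0\epsilon_1)^2t^2 .$$
The equation $x^3q(1/x)=0$ is the cubic of Result 3.

If $\epsilon_0\epsilon_1=-1$ and $\sqrt2-1<\epsilon_0<1$, its roots are $-\epsilon_0$ and $e^{\pm i\psi}$, with $2\cos\psi=\epsilon_0-1/\epsilon_0\in(-2,0)$. The nonzero effective spikes are $\epsilon_0^2<1$ and the non-real pair $e^{\pm2i\psi}$. Lemma 1 shows that there is no outlier, and Result 1 gives $\mathrm{TV}\to1$. The embedded eigenvalue is $z(e^{2i\psi})=(\epsilon_0-1/\epsilon_0)^2$. ∎
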